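\documentclass{amsart}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\ii}{\mathfrak i}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Localization on plateaus]{Eigenvector localization on the plateaus of high-contrast planar potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Dirichlet operators $-\nabla\cdot(A\nabla)+tV$ on a bounded domain as the contrast $t$ grows. In dimensions one and two, for bounded measurable $V$ and uniformly elliptic measurable $A$, we prove that every Dirichlet eigenspace of every level set of $V$ is a limit of spectral subspaces of the same dimension, as $t\to\infty$ through a set of logarithmic density one. The level set need not be a well; it may be the top of the highest barrier. For the planar Laplacian with a step potential on Lipschitz cells, a cell whose height differs from all the others carries at least a multiple of $\sqrt t$ localized eigenvectors, for all but an arbitrarily small fraction of large $t$. For polygonal cells, the rescaled displacement of a simple eigenvalue follows an explicit Cauchy law. In every dimension $d\geq3$, the convergence fails for a Lipschitz-coefficient operator on a thin coiled domain.
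\end{abstract}

\maketitle

\section{Introduction}\label{Intro}
We study eigenvectors that localize far above the bottom of the spectrum, for the family of selfadjoint problems
\begin{align}\label{Model}
\cL(t)\psi\doteq-\nabla\cdot(A\nabla\psi)+tV\psi=\lambda\psi\mbox{ in }\Omega\quad,\quad\psi=0\mbox{ on }\partial\Omega~.
\end{align}
Here $\Omega\subset\RR^d$ is open, bounded and connected, $V\in L^\infty(\Omega)$ is real, and $A$ is a measurable field of real symmetric matrices whose eigenvalues lie between two positive constants. No smoothness is assumed unless it is stated. We call $t\geq1$ the \textit{contrast}. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and give $X=H^1_0(\Omega)$ the inner product $a(u,w)=\int_\Omega A\nabla u\cdot\nabla\bar w$. Following Ovall and Reid~\cite{OR}, we measure concentration in a set $R$ by
\begin{align*}
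\delta(\psi,R)=\|\psi\|_{L^2(\Omega\setminus R)}/\|\psi\|~,
\end{align*}
and call $\psi$ \textit{localized in $R$ with tolerance $\delta^*$} when $\delta(\psi,R)\leq\delta^*$.

A level set $Z=\{V=v\}$ of positive measure will be called a \textit{plateau} of height $v$. Let $X_Z$ consist of the functions in $X$ that vanish a.e.\ outside $Z$. A \textit{plateau eigenpair} $(\mu,\varphi)$ is defined by
\begin{align}\label{PlateauProblem}
\varphi\in X_Z\setminus\{0\}\quad,\quad a(\varphi,w)=\mu(\varphi,w)\mbox{ for all }w\in X_Z~.
\end{align}
We list these as $(\mu_j,\varphi_j)$, with $0<\mu_1\leq\mu_2\leq\cdots$ and the $\varphi_j$ real and orthonormal. There are infinitely many if $Z$ has an interior point. If $Z$ is a Lipschitz open set, they are its usual Dirichlet eigenpairs. For the lowest level, monotone convergence of forms~\cite{Simon78} and compactness give the following classical fact.

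\begin{proposition}\label{Classical}
If $Z$ is a plateau of height $v=\operatorname{ess\,inf}V$, then the $j$th eigenvalue of $\cL(t)-tv$ tends to $\mu_j$ as $t\to\infty$, and the corresponding spectral projectors converge in norm.
\end{proposition}

Filoche and Mayboroda~\cite{FM} asked for a theory that predicts the regions and frequency ranges in which localized waves appear. Their landscape function $u$ solves $\cL(t)u=1$. Arnold et al.~\cite{ADFJM1,ADFJM2} proved that eigenvectors decay across regions where $1/u>\lambda$, and used the wells of $1/u$ to predict eigenvalues. Altmann, Henning and Peterseim~\cite{AHP} proved exponential localization of the lowest eigenvectors for disordered step potentials of high contrast. As in Proposition~\ref{Classical}, the eigenvector is in each case confined by surroundings that it does not have the energy to cross.

The algorithm of~\cite{OR} can search any part of the spectrum. In a one-dimensional test~\cite[Example 2.7]{OR}, its authors exhibit eigenvectors that are localized \textit{on top of the highest barrier}, with eigenvalues above the maximum of the potential. They point out that the earlier approaches would not have predicted these. This suggests the question that we address:
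\begin{equation}\tag{Q}\label{Q}
\parbox{0.85\linewidth}{Given a plateau of any height $v$ and a plateau eigenpair $(\mu,\varphi)$, does $\cL(t)$ have a true eigenpair near $(tv+\mu,\varphi)$ when $t$ is large?}
\end{equation}

The closest earlier work known to us is that of Gesztesy et al.~\cite{Cascade}. For one-dimensional Schr\"odinger operators, they showed that eigenvalues remain near such Dirichlet eigenvalues for most large couplings, and cascade from one to the next in between. In one dimension the levels of the surrounding wells are about $\sqrt t$ apart, so resonance with them is rare. In the plane their mean spacing stays bounded, and there is no description of the individual levels or eigenvectors. Moreover, at an intermediate height the function $V-v$ changes sign, so the eigenvalues of $\cL(t)-tv$ need not be monotone in $t$. Our answers to~\eqref{Q} are as follows.
\begin{enumerate}
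\item For $d\leq2$ the answer is yes, for all $\Omega$, $A$ and $V$ and for all plateaus at once, provided that $t$ avoids a set of logarithmic density zero. A multiple $\mu$ is treated through its whole eigenspace (Theorem~\ref{Main}).
\item Let $d=2$, $A=I$, and let $V$ be a step potential on Lipschitz cells. A cell whose height differs from all the others carries at least a multiple of $\sqrt t$ localized eigenvectors, for all but an arbitrarily small fraction of large $t$ (Corollary~\ref{Counts}). If the cells are polygons and $\mu$ is simple, then $\sqrt t\,(\lambda-tv-\mu)$ has a limiting Cauchy distribution under logarithmic averaging in $t$ (Theorem~\ref{Cauchy}).
\item For each $d\geq3$ there is an operator with Lipschitz coefficients, on a coiled non-Lipschitz domain, for which the answer is no along every sequence $t\to\infty$ (Theorem~\ref{Counter}).
\end{enumerate}

The main device is to rewrite an average over real contrasts as an integral over complex ones. For complex $t$ the lower surroundings of the plateau absorb waves, much as the complex shift of~\cite{OR} does, and the limit is easy to identify. This is a form of spectral averaging (cf.~\cite{SW}). The use of a Birman--Schwinger operator to average over a perturbation of indefinite sign goes back to Klopp~\cite{Klopp}. Excluding resonances through the speed of eigenvalue branches is an idea familiar from Hassell's work on the stadium~\cite{Hassell}; see~\cite{LZ} for recent progress on that problem. Cauchy laws for boundary values of Herglotz functions are studied in~\cite{AW}.

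Section~\ref{Theory} proves the general convergence theorem and compares it with the computations of~\cite{OR}. Section~\ref{Steps} treats step potentials, and Section~\ref{HighDim} constructs the counterexample. Section~\ref{Conclusions} lists what remains open.

\section{General Results and an Illustration}\label{Theory}
We first observe that only a plateau can carry a limiting profile.

\begin{proposition}\label{OnlyPlateaus}
Let $(\lambda_n,\psi_n)$ be normalized eigenpairs of $\cL(t_n)$. If $t_n\to\infty$, $\lambda_n/t_n\to v$ and $\psi_n\rightharpoonup\psi$ in $L^2(\Omega)$, then $(V-v)\psi=0$.
\end{proposition}
\begin{proof}
For $g$ in the domain of $\cL(0)$, which is dense, we have $((V-\lambda_n/t_n)\psi_n,g)=-t_n^{-1}(\psi_n,\cL(0)g)\to0$.
\end{proof}

Now fix a plateau $Z$ of height $v$, and set
\begin{align*}
W=V-v\quad,\quad\cH(\tau)=\cL(0)+\tau W\quad,\quad\tau\in\mathbb C~.
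\end{align*}
For real $t$, the operator $\cH(t)=\cL(t)-tv$ has an orthonormal basis of eigenvectors $\psi_i(t)$, with eigenvalues $z_i(t)$, all analytic in $t$ \cite[Theorem VII.3.9]{Kato}. Comparison with the Laplacian on a cube containing $\Omega$ gives
\begin{align}\label{Weyl}
\#\{\mbox{eigenvalues of $\cL(0)$ in }[0,\Lambda]\}\leq C\Lambda^{d/2}~.
\end{align}
If $\tau=|\tau|e^{\ii\theta}$, $z\in\mathbb C$ and $u\in X$, then
\begin{align}\label{Rotation}
-\Im\Big(e^{-\ii\theta}\big[a(u,u)+\tau(Wu,u)-z\|u\|^2\big]\Big)
=\sin\theta\,\big(a(u,u)-\Re z\,\|u\|^2\big)+\cos\theta\,\Im z\,\|u\|^2~.
\end{align}
The right-hand side does not involve $W$, and this will take the place of a sign condition.

Let $J:X\to L^2(\Omega)$ be the inclusion. The operator $K=J^*WJ$ is compact and selfadjoint on $X$, and its kernel is $X_Z$. Let $\kappa_n$ be its non-zero eigenvalues, with $a$-orthonormal eigenvectors $u_n$. For non-real $\tau$, and for $\tau=0$, the inverse of $\cH(\tau)$ is
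\begin{align}\label{Green}
G(\tau)=J(1+\tau K)^{-1}J^*=G_Z+\sum_n\frac{(\cdot,u_n)\,u_n}{1+\tau\kappa_n}\quad,\quad G_Z=\sum_j\frac{(\cdot,\varphi_j)\,\varphi_j}{\mu_j}~.
\end{align}
The numbers $\hat t_n=-1/\kappa_n$ are the contrasts at which $\cH(t)$ is singular. The quantity
\begin{align*}
\rho(T)=\sum_{T<\hat t_n<2T}\|u_n\|^2
\end{align*}
will turn out to bound the mean density of the eigenvalues that do not belong to the plateau. We average functions of the contrast by
\begin{align*}
\langle F\rangle_T=\int_1^2F(Ts)\,p(s)\,ds\quad,\quad p(s)=30(s-1)^2(2-s)^2\quad,\quad\int_1^2p(s)\,ds=1~.
\end{align*}

\begin{proposition}\label{Averaging}
Fix $z=\mu+\ii\epsilon$ with $\mu\geq0$ and $\epsilon>0$. Let $\cR(\tau)=(\cH(\tau)-z)^{-1}$ and $\cR_Z=\sum_j(\mu_j-z)^{-1}(\cdot,\varphi_j)\varphi_j$. As $T\to\infty$, we have $\langle\cR\rangle_T\to\cR_Z$ in norm, and
\begin{align}\label{Strong}
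\big\langle\|(\cR-\cR_Z)f\|^2\big\rangle_T\to0\quad\mbox{for each }f\in L^2(\Omega)~.
\end{align}
If $d\leq3$, then also
\begin{align}\label{DOS}
\Big\langle\sum_i\frac{\epsilon}{(z_i-\mu)^2+\epsilon^2}\Big\rangle_T\leq\sum_j\frac{\epsilon}{(\mu_j-\mu)^2+\epsilon^2}+12\,\rho(T)+o(1)~.
\end{align}
\end{proposition}
\begin{proof}
Choose $\theta_0\in(0,\pi/4)$ with $\epsilon\cos\theta_0-\mu\sin\theta_0\geq\epsilon/2$. By~\eqref{Rotation}, $\|(\cH(\tau)-z)u\|\geq\frac\epsilon2\|u\|$ when $0\leq\arg\tau\leq\theta_0$. Since $\cH(\tau)$ has compact resolvent, $\cR(\tau)$ exists on this sector, is holomorphic near it, and has norm at most $2/\epsilon$ there. Let $\gamma$ be a circular arc from $1$ to $2$ that lies, apart from its endpoints, in the interior of the sector. Cauchy's theorem gives $\langle\cR\rangle_T=\int_\gamma\cR(Ts)p(s)\,ds$.

Fix a non-real $s\in\gamma$ and let $\theta=\arg s$. We have $|1+Ts\kappa|\geq\sin\theta$ for all real $\kappa$. Hence $(1+TsK)^{-1}$ has norm at most $1/\sin\theta$, and converges strongly to the projector onto $\ker K$. As $J$ is compact, $G(Ts)\to G_Z$ in norm. Therefore
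\begin{align*}
\cR(Ts)=(1-zG(Ts))^{-1}G(Ts)\to(1-zG_Z)^{-1}G_Z=\cR_Z~,
\end{align*}
and bounded convergence proves the first claim. For real $t$ we have $\epsilon\|\cR(t)f\|^2=\Im(\cR(t)f,f)$, and the same identity holds for $\cR_Z$. Expanding the square in~\eqref{Strong} thus reduces it to the first claim.

Now let $d\leq3$. By~\eqref{Weyl}, the singular values of $J$ are in $\ell^4$. So $\|G(Ts)\|_{HS}\leq C/\sin\theta$, and $G(Ts)\to G_Z$ in the Hilbert--Schmidt norm. The identity $\cR(\tau)-G(0)=\cR(\tau)(z-\tau W)G(0)$ shows first that $\cR(\tau)$ is Hilbert--Schmidt, and then that this difference is trace class. Its trace is holomorphic in $\tau$, so the left-hand side of~\eqref{DOS} equals
\begin{align}\label{Split}
\Im\int_\gamma\tr\big(\cR(Ts)-G(Ts)\big)p(s)\,ds+\Im\int_\gamma\tr\big(G(Ts)-G(0)\big)p(s)\,ds~.
\end{align}
In the first term, $\cR-G=zG^2+z^2G^2\cR$ has trace norm at most $C/\sin^2\theta$, and tends to $\cR_Z-G_Z$ in trace norm. Since $|p(s)|\leq C\sin^2\theta$ on $\gamma$, this term tends to the sum over $j$ in~\eqref{DOS}.

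In the second term we insert~\eqref{Green}. We may integrate termwise, because $\sum_n|\kappa_n|\|u_n\|^2=\tr(|K|J^*J)$ is finite. The result is
\begin{align*}
\sum_n\|u_n\|^2\,\Im\int_\gamma\frac{s_n\,p(s)}{s_n-s}\,ds\quad,\quad s_n=\hat t_n/T~.
\end{align*}
If $s_n\notin(1,2)$, the contour can be moved back to $[1,2]$, and the integral is real. If $s_n\in(1,2)$, its imaginary part is $\pi s_np(s_n)\leq12$. This proves~\eqref{DOS}.
\end{proof}

The restriction to $d\leq2$ enters through the next estimate.

\begin{proposition}\label{RhoBound}
If $d\leq2$, then $\int_1^S\rho(T)\,dT/T\leq C\log S$ for $S\geq2$.
\end{proposition}
\begin{proof}
The integral is at most $\log2\sum_{0<\hat t_n<2S}\|u_n\|^2$. On the span of the $u_n$ in this sum,
\begin{align*}
a(u,u)\leq-2S(Wu,u)\leq2S\|W\|_\infty\|u\|^2~.
\end{align*}
By~\eqref{Weyl} and the min-max principle, the sum has $N\leq CS$ terms. The $u_n$ are $a$-orthonormal, so the sum is at most that of the $N$ largest eigenvalues of $J^*J$. These are the reciprocals of the eigenvalues of $\cL(0)$, and~\eqref{Weyl} bounds the $n$th by $C/n$.
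\end{proof}

We say that $F\geq0$ has \textit{logarithmic mean zero} if $\int_1^SF(t)\,dt/t=o(\log S)$ as $S\to\infty$. A set $\cT\subset[1,\infty)$ has \textit{logarithmic density one} if the characteristic function of its complement has logarithmic mean zero. We can now give the main result.

\begin{theorem}\label{Main}
Let $d\leq2$. There is a set $\cT$ of logarithmic density one such that the following hold for every plateau $Z=\{V=v\}$.
\begin{enumerate}
\item[(a)] Let $\mu$ be a plateau eigenvalue of multiplicity $m$, and $P$ the orthogonal projector onto its eigenspace. There is a function $\epsilon(t)\to0$ such that the spectral projector $\Pi(t)$ of $\cL(t)$ for the interval $|\lambda-tv-\mu|\leq\epsilon(t)$ satisfies
\begin{align*}
\|\Pi(t)-P\|\to0\quad\mbox{as }t\to\infty\mbox{ in }\cT~.
\end{align*}
In particular, for large $t\in\cT$ this interval contains exactly $m$ eigenvalues, counted with multiplicity. Their normalized eigenvectors satisfy $\delta(\psi,Z)\leq\|\psi-P\psi\|\to0$.
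\item[(b)] Conversely, let $(\lambda_n,\psi_n)$ be normalized eigenpairs of $\cL(t_n)$, where $t_n\to\infty$ in $\cT$. If $\lambda_n-t_nv\to\mu\in\RR$ and $\psi_n\rightharpoonup\psi\neq0$, then $(\mu,\psi)$ is a plateau eigenpair.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $Z$, $\mu$ and $\epsilon\in(0,1]$. Let $\Pi_\epsilon(t)$ be the spectral projector of $\cH(t)$ for $[\mu-\epsilon,\mu+\epsilon]$, and put $\omega_i=\epsilon^2/((z_i-\mu)^2+\epsilon^2)$. Then $\omega_i\geq1/2$ exactly when $z_i$ is in this interval. With $z=\mu+\ii\epsilon$, it follows that
\begin{align*}
\|\Pi_\epsilon-P\|_{HS}^2
&=\sum_{\omega_i\geq1/2}\|(1-P)\psi_i\|^2+\sum_{\omega_i<1/2}\|P\psi_i\|^2\\
&\leq2\sum_i\Big(\omega_i\|(1-P)\psi_i\|^2+(1-\omega_i)\|P\psi_i\|^2\Big)
=2\Big(\sum_i\omega_i+m-2\epsilon\,\Im\tr(P\cR)\Big)~.
\end{align*}
By Proposition~\ref{Averaging}, $\langle\epsilon\,\Im\tr(P\cR)\rangle_T\to m$, and
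\begin{align*}
\Big\langle\sum_i\omega_i\Big\rangle_T\leq m+\epsilon^2\sum_{\mu_j\neq\mu}(\mu_j-\mu)^{-2}+12\,\epsilon\,\rho(T)+o(1)~.
\end{align*}
The series converges because $\mu_j\geq cj$. Thus $\langle\|\Pi_\epsilon-P\|^2_{HS}\rangle_T\leq C\epsilon^2+24\epsilon\rho(T)+o(1)$. For any $F\geq0$ we have $\int_2^SF\,dt/t\leq\int_1^S\langle F\rangle_T\,dT/T$. So Proposition~\ref{RhoBound} yields
\begin{align}\label{LogBound}
\int_1^S\|\Pi_\epsilon(t)-P\|_{HS}^2\,\frac{dt}{t}\leq C\epsilon\log S\quad\mbox{for all }S\geq S(\epsilon)~,
\end{align}
with $C$ independent of $\epsilon$.

Choose $S_k\geq\max\{2,S(1/k)\}$ with $S_{k+1}\geq S_k^2$, and set $\epsilon(t)=1/k$ on $[S_k,S_{k+1})$. For $S$ in this interval, \eqref{LogBound} bounds $\int_{S_1}^S\|\Pi(t)-P\|^2\,dt/t$ by
\begin{align*}
C\Big(\frac{\log S}{k}+\sum_{j<k}\frac{\log S_{j+1}}{j}\Big)=o(\log S)~.
\end{align*}
So $\|\Pi(t)-P\|^2$ has logarithmic mean zero. By~\eqref{Strong} with $z=\ii$, so does $\|(\cR(t)-\cR_Z)f\|^2$ for each $f$.

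There are countably many plateaus and plateau eigenvalues, and we let $f$ range over a countable dense set. This gives countably many functions $F_k$ of logarithmic mean zero. The function $F=\sum_k2^{-k}\min\{1,F_k\}$ also has logarithmic mean zero. By the Koopman--von Neumann lemma, applied in the variable $\log t$, it tends to zero on a set $\cT$ of logarithmic density one. This proves (a).

We also obtain $(\cH(t)-\ii)^{-1}\to\cR_Z$ strongly along $\cT$. Under the hypotheses of (b), we may therefore pass to the limit in $(\psi_n,\cR(t_n)f)=(\psi_n,f)/(\lambda_n-t_nv+\ii)$. This gives $\cR_Z^*\psi=\psi/(\mu+\ii)$, which proves (b).
\end{proof}

\begin{remark}[Folding the Potential]\label{Folding}
The lowest plateau of $|V-v|$ is $Z$. By Proposition~\ref{Classical}, the lowest eigenpairs of $\cL(0)+t|V-v|$ converge to the same limits as the eigenpairs in Theorem~\ref{Main}(a). For $d\leq2$ and large $t\in\cT$, a method designed for the bottom of the spectrum, applied to this folded potential, therefore approximates eigenspaces of $\cL(t)$ near the energy $tv$.
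\end{remark}

\begin{remark}[Exceptional Contrasts]
Some values of $t$ must be excluded. Take $d=1$, and suppose that $\{V<v\}$ has positive measure. All $z_i(t)$ are then simple and tend to $-\infty$. If for every large $t$ some index satisfied $|(\psi_i(t),\varphi_1)|^2>1/2$, that index would be unique and locally constant, hence constant. Its eigenvalue could not tend to $\mu_1$.
\end{remark}

\begin{example}
In~\cite[Example 2.7]{OR}, the potential takes the values $0$, $80^2$, $0$, $400^2$ on the four quarters of $(0,1)$. The top plateau $R=(3/4,1)$ has $\mu_j=(4\pi j)^2$. The table compares our prediction with the values reported there.
\begin{center}
\begin{tabular}{|c|c|cc|}\hline
$j$&$400^2+\mu_j$&$\lambda$&$\delta(\psi,R)$\\\hline
1&160157.91&160158.93&0.058\\
2&160631.65&160629.92&0.109\\
3&161421.22&161389.73&0.233\\\hline
\end{tabular}
\end{center}
It is also observed in~\cite[Example 2.8]{OR} that a large imaginary shift on a subdomain creates eigenvectors localized there. Theorem~\ref{Main}, with $V$ the characteristic function of the subdomain, shows that most large \textit{real} shifts do the same when $d\leq2$.
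\end{example}

\section{Rates and Counts for Step Potentials}\label{Steps}
In this section $d\geq2$ and $A=I$. We assume that $\Omega$ is the interior of the union of the closures of disjoint bounded Lipschitz open sets $R,Q_1,\ldots,Q_N$, called \textit{cells}, and that
\begin{align*}
V=v\mbox{ on }R\quad,\quad V=v_k\neq v\mbox{ on }Q_k~.
\end{align*}
The constants $c$ and $C$ depend only on these data, unless stated otherwise, and $T$ is assumed large in terms of them. Throughout, $(\mu,\varphi)$ is a real normalized Dirichlet eigenpair of $R$, extended by zero. We write $\nu$ for the outward normal of $R$, $\|\cdot\|_\partial$ for the norm of $L^2(\partial R)$, and
\begin{align*}
g=\partial_\nu\varphi\quad,\quad\cE(u)=\|\nabla u\|^2_{L^2(\Omega\setminus R)}~.
\end{align*}

We recall a consequence of the Rellich identity. If $w\in H^1_0(R)$ and $\Delta w\in L^2(R)$, then $\partial_\nu w\in L^2(\partial R)$ \cite[Theorem 4.24]{McLean}. For any smooth real vector field $\mathbf m$ we have (cf.~\cite{CGLS})
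\begin{align*}
\int_{\partial R}(\mathbf m\cdot\nu)|\partial_\nu w|^2=\int_R\Big(2\Re\big(\Delta w\,\mathbf m\cdot\nabla\bar w+D\mathbf m\,\nabla w\cdot\nabla\bar w\big)-(\nabla\cdot\mathbf m)|\nabla w|^2\Big)~.
\end{align*}
Choose $\mathbf m$ with $\mathbf m\cdot\nu\geq1$, and note that $2\Re\int_Rw\,\mathbf m\cdot\nabla\bar w=-\int_R(\nabla\cdot\mathbf m)|w|^2$. For every real $\ell$, with the norms on the right taken over $R$, we obtain
\begin{align}\label{Rellich}
\|\partial_\nu w\|_\partial^2\leq C\big(\|\nabla w\|^2+|\ell|\,\|w\|^2+\|\Delta w+\ell w\|\,\|\nabla w\|\big)~.
\end{align}
In particular, $\|g\|_\partial^2\leq C\mu$. Also, if $u_1\in H^1(R)$ is harmonic, then solving $\Delta w=u_1$ and applying Green's formula gives
\begin{align}\label{Harmonic}
\|u_1\|_{L^2(R)}\leq C\|u_1\|_\partial~.
\end{align}

Our first estimate controls the coefficient of $\sin\theta$ in~\eqref{Rotation}.

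\begin{proposition}\label{Energy}
There is a $c_1>0$ with the following property. Suppose that $\mu\leq c_1\sqrt T$, $|z-\mu|\leq1$ and $T/2\leq|\tau|\leq5T/2$. If $u\in X$ solves $-\Delta u+(\tau W-z)u=0$ inside each cell, then
\begin{align}
T\|u\|^2_{L^2(\Omega\setminus R)}+\sqrt T\,\|u\|_\partial^2&\leq C\,\cE(u)~,\label{Ext}\\
\|\nabla u\|^2-\Re z\,\|u\|^2&\geq\tfrac12\cE(u)-C\mu T^{-1/2}\|u\|^2~.\label{Coercive}
\end{align}
\end{proposition}
\begin{proof}
On $Q=Q_k$ we have $|\tau W-z|\geq cT$. Test the equation with $\chi u$, where $\chi=\min\{1,\sqrt T\dist(\cdot,\partial Q)\}$. With all norms over $Q$, this gives the first of the inequalities
\begin{align*}
cT\int_Q\chi|u|^2\leq\|\nabla u\|^2+\sqrt T\,\|\nabla u\|\,\|u\|\quad,\quad\int_Q(1-\chi)|u|^2\leq CT^{-1/2}\|u\|\,\|u\|_{H^1}~.
\end{align*}
The second is the standard boundary layer estimate for a Lipschitz set. Together they imply $T\|u\|^2_{L^2(Q)}\leq C\|\nabla u\|^2_{L^2(Q)}$. Extend $u$ by zero. The trace inequality $\|u\|^2_\partial\leq C\|u\|_{L^2(\RR^d\setminus R)}\|u\|_{H^1(\RR^d\setminus\overline R)}$ completes the proof of~\eqref{Ext}.

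In the rest of the proof, unlabelled norms are over $R$. Write $u=u_0+u_1$ there, with $u_0\in H^1_0(R)$ and $u_1$ harmonic. Then $-\Delta u_0=zu$, so
\begin{align*}
\|\nabla u_0\|^2\leq|z|\,\|u\|\,\|u_0\|\quad,\quad(\Delta+\Re z)u_0=-\Re z\,u_1-\ii\,\Im z\,u~.
\end{align*}
By~\eqref{Harmonic}, $\|u_0\|\leq\|u\|+C\|u\|_\partial$. Since $\mu\geq\mu_1>0$, we have $|z|\leq C\mu$, and~\eqref{Rellich} with $\ell=\Re z$ gives
\begin{align*}
\|\partial_\nu u_0\|_\partial\leq C\big(\sqrt\mu\,\|u\|+\mu\|u\|_\partial\big)~.
\end{align*}
Green's formula and~\eqref{Ext} now yield
\begin{align*}
\|\nabla u\|^2-\Re z\,\|u\|^2=\|\nabla u_1\|^2+\Re\int_{\partial R}\partial_\nu u_0\,\bar u\geq-\big(\tfrac14+Cc_1\big)\cE(u)-C\mu T^{-1/2}\|u\|^2~.
\end{align*}
The same expression over $\Omega\setminus R$ is at least $(1-C\mu/T)\cE(u)$. Adding the two, with $c_1$ small, gives~\eqref{Coercive}.
\end{proof}

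Let $D_T$ be the closed upper half-disk with diameter $[T/2,5T/2]$. On it, $\theta=\arg\tau<\pi/4$.

\begin{proposition}\label{Complex}
There is a $C_1$ such that $\cH(\tau)-z$ is invertible whenever $\tau\in D_T$, $|z-\mu|\leq1$ and $\Im z\geq C_1\mu T^{-1/2}$. Moreover, the quantities
\begin{align}\label{ub}
u=\varphi+(z-\mu)(\cH(\tau)-z)^{-1}\varphi\quad,\quad b=(z-\mu)(u,\varphi)
\end{align}
satisfy $b=\int_{\partial R}gu$ and
\begin{align}\label{bBound}
\sin\theta\,\cE(u)+\Im z\,\|u\|^2\leq2|b|\leq\frac{C\mu}{\sqrt T\sin\theta}~.
\end{align}
\end{proposition}
\begin{proof}
Taking $C_1\geq1/c_1$, we may use Proposition~\ref{Energy}. For $C_1$ large, and any $u\in X$ that solves the homogeneous equation inside each cell, \eqref{Coercive} shows that the right-hand side of~\eqref{Rotation} is at least $\frac12(\sin\theta\,\cE(u)+\Im z\,\|u\|^2)$. So $\cH(\tau)-z$ is injective, and hence invertible.

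By Green's formula for $\varphi$, the function $u$ in~\eqref{ub} satisfies
\begin{align}\label{Layer}
a(u,w)+((\tau W-z)u,w)=\int_{\partial R}g\bar w\quad\mbox{for all }w\in X~.
\end{align}
It therefore solves the homogeneous equation inside each cell. Taking $w=\varphi$, and using Green's formula again, gives $b=\int_{\partial R}gu$. Taking $w=u$ gives the first inequality in~\eqref{bBound}. Finally, by~\eqref{Ext},
\begin{align*}
|b|^2\leq C\mu\|u\|_\partial^2\leq C\mu T^{-1/2}\cE(u)\leq C\mu T^{-1/2}|b|/\sin\theta~,
\end{align*}
which is the second.
\end{proof}

The next theorem says that $\varphi$ is carried by a narrow spectral window, and that in the plane this window seldom contains an eigenvector that is not localized.

\begin{theorem}\label{Quantitative}
Let $\mu\leq c_1\sqrt T$, $0<\epsilon\leq1$ and $T^{-1/3}\leq\delta^*<1$. Then
\begin{align}
\frac1T\int_T^{2T}\sum_{|z_i(t)-\mu|>\epsilon}|(\varphi,\psi_i(t))|^2\,dt&\leq\frac{C\mu}{\epsilon\sqrt T}~,\label{Tail}\\
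\frac1T\int_T^{2T}\#\big\{i:\,|z_i(t)-\mu|\leq\epsilon\,,\,\delta(\psi_i(t),R)>\delta^*\big\}\,dt&\leq\frac{C\epsilon\,T^{d/2-1}}{(\delta^*)^2}~.\label{Wegner}
\end{align}
\end{theorem}
\begin{proof}
In~\eqref{Tail} we may assume that $\epsilon\geq C_1\mu T^{-1/2}$, as the left-hand side is at most $1$. Take $z=\mu+\ii\epsilon$ in~\eqref{ub}. For real $t$, the spectral theorem gives
\begin{align*}
\Im b(t)=\epsilon\sum_i\frac{(z_i-\mu)^2}{(z_i-\mu)^2+\epsilon^2}\,|(\varphi,\psi_i)|^2\geq0~.
\end{align*}
So the integrand in~\eqref{Tail} is at most $2\Im b(t)/\epsilon$. The weight $(\tau-T/2)(5T/2-\tau)$ is non-negative on the diameter of $D_T$, and at least $3T^2/4$ on $[T,2T]$. On the semicircle its modulus is $2T\Im\tau\leq5T^2\sin\theta$. Integrate the holomorphic function $b$ against this weight, and move the contour from the diameter to the semicircle. Then~\eqref{Tail} follows from~\eqref{bBound}.

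For an index counted in~\eqref{Wegner}, Proposition~\ref{Energy} gives
\begin{align*}
-t\,z_i'(t)=-t(W\psi_i,\psi_i)=\|\nabla\psi_i\|^2-z_i\geq cT(\delta^*)^2-Cc_1~.
\end{align*}
Hence $z_i'(t)\leq-c(\delta^*)^2$. Changing variables along each branch, we bound the integral in~\eqref{Wegner} by $C(\delta^*)^{-2}\int_{\mu-\epsilon}^{\mu+\epsilon}n(z)\,dz$. Here $n(z)$ counts the pairs $(i,t)$ with $t\in[T,2T]$, $z_i(t)=z$ and $z_i'(t)<0$.

For fixed $z$, the eigenvectors of these pairs are mutually orthogonal for the form $(W\cdot,\cdot)$. For two different contrasts this follows by subtracting the eigenvalue equations. For a common contrast it follows by differentiating one of them in $t$. Each eigenvector also has $(W\psi_i,\psi_i)=z_i'<0$. So they are linearly independent, and on their span
\begin{align*}
\|\nabla u\|^2-z\|u\|^2\leq-2T(Wu,u)\leq CT\|u\|^2~.
\end{align*}
By~\eqref{Weyl}, $n(z)\leq CT^{d/2}$, which proves~\eqref{Wegner}.
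\end{proof}

Let $N_R(\Lambda)=\#\{j:\mu_j\leq\Lambda\}$. When $d=2$, Weyl's law gives $N_R(\Lambda)\sim|R|\Lambda/(4\pi)$.

\begin{corollary}\label{Counts}
Let $\eta\in(0,1)$. For all large $T$, each of the following holds for $t\in[T,2T]$ outside a set of measure at most $\eta T$.
\begin{enumerate}
\item[(a)] If $d=2$ and $\mu$ is fixed, then $\cL(t)$ has an eigenpair with $|\lambda-tv-\mu|\leq Mt^{-1/2}$ and $\delta(\psi,R)\leq Mt^{-1/4}$. Here $M=M(\mu,\eta)$.
\item[(b)] If $d=2$ and $\delta^*\in(0,1)$ is fixed, put $\Lambda=c_\eta(\delta^*)^2\sqrt T$ for a suitable $c_\eta>0$. Then $\cL(t)$ has at least $(1-\eta)N_R(\Lambda)$ orthonormal eigenvectors with $\delta(\psi,R)\leq\delta^*$ and $tv<\lambda\leq tv+\Lambda+1$.
\item[(c)] If $d=3$ and $\mu$ is fixed, then $\cL(t)$ has an eigenpair with $|\lambda-tv-\mu|\leq Mt^{-1/2}$ and $\|\psi\|_{L^2(R)}\geq\|\psi\|/M$. Again $M=M(\mu,\eta)$.
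\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $\epsilon=M_1T^{-1/2}$ and $\delta^*=M_1T^{-1/4}$, with $M_1$ large. By Markov's inequality, outside a set of measure $\eta T$ the integrand in~\eqref{Tail} is less than $1$ and that in~\eqref{Wegner} is zero.

For (b), take $\epsilon=\sqrt{c_\eta}\,(\delta^*)^2$, with $c_\eta$ so small that $\epsilon<\mu_1$. For every $\mu_j\leq\Lambda$, both bounds in Theorem~\ref{Quantitative} are then at most $C\sqrt{c_\eta}$. Let $\Pi(t)$ project onto the span of the $\psi_i(t)$ with the required properties. Since $\|\varphi_j-\Pi(t)\varphi_j\|^2$ is at most the sum of the two integrands, the non-negative quantity
\begin{align*}
N_R(\Lambda)-\sum_{\mu_j\leq\Lambda}\|\Pi(t)\varphi_j\|^2
\end{align*}
has mean at most $\eta^2N_R(\Lambda)$ if $c_\eta$ is small. The sum is at most the rank of $\Pi(t)$, so Markov's inequality applies again.

For (c), take $\epsilon=M_1T^{-1/2}$ and $\delta^*=1/2$. Outside a set of measure $\eta T$, the two integrands are at most $1/2$ and a constant $M_2$, respectively. Either the window contains an eigenvector with $\delta(\psi_i,R)\leq1/2$, or it contains at most $M_2$ of the $\psi_i$. In the second case, one of them has $|(\varphi,\psi_i)|^2\geq1/(2M_2)$.
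\end{proof}

We finish by identifying the eigenvalue error in (a). Its law involves only the cells that border $R$. With $\Gamma_k=\partial R\cap\partial Q_k$, define
\begin{align*}
\Sigma_+=\sum_{v_k>v}\frac{1}{\sqrt{v_k-v}}\int_{\Gamma_k}g^2\quad,\quad\Sigma_-=\sum_{v_k<v}\frac{1}{\sqrt{v-v_k}}\int_{\Gamma_k}g^2~.
\end{align*}

\begin{theorem}\label{Cauchy}
Suppose that $d=2$, that the cells are polygons, and that $\mu$ is simple. Let $\lambda(t)$ be the eigenvalue given by Theorem~\ref{Main}(a) for large $t\in\cT$, extended measurably to other $t$. If $\log t$ is uniformly distributed on $[0,\log S]$, then $\sqrt t\,(\lambda(t)-tv-\mu)$ converges in distribution, as $S\to\infty$, to
\begin{align}\label{CauchyLaw}
\frac1\pi\,\frac{\Sigma_-\,dx}{(x+\Sigma_+)^2+\Sigma_-^2}~.
\end{align}
When $\Sigma_-=0$, this is read as the point mass at $-\Sigma_+$.
\end{theorem}
\begin{proof}
Fix a large $y>0$, and let constants depend on $y$ and $\mu$. For large $T$, Proposition~\ref{Complex} applies throughout $D_T$ with $z=\mu+\ii y\tau^{-1/2}$. It defines a holomorphic function $u=u(\tau)$, and $\|u\|\leq C(\sin\theta)^{-1/2}$.

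Let $\tau=Ts$, where $s$ is a fixed non-real point of the upper semicircle from $1$ to $2$. By~\eqref{bBound} and~\eqref{Ext},
\begin{align*}
\|u\|_{L^2(\Omega\setminus R)}=O(T^{-3/4})\quad,\quad\|u\|_\partial=O(T^{-1/2})~.
\end{align*}
Taking $w=u$ in~\eqref{Layer} then shows that $u$ is bounded in $X$. Any weak limit lies in $H^1_0(R)$ and solves $-\Delta u=\mu u$ there. Thus any sequence $T\to\infty$ has a subsequence along which
\begin{align*}
u\rightharpoonup\alpha\varphi\mbox{ in }X\quad,\quad\tau^{1/2}u\rightharpoonup f\mbox{ in }L^2(\partial R)~,
\end{align*}
for some $\alpha\in\mathbb C$ and some $f$ that vanishes on $\partial\Omega$. The two expressions for $b$ give $\ii y\alpha=\int_{\partial R}gf$.

To find $f$, choose coordinates near an interior point of a segment of $\Gamma_k$ in which $Q_k$ is $\{x_1>0\}$. Let $\omega^2=\tau(v_k-v)$ with $\Re\omega>0$, so that $\Re\omega$ is of order $\sqrt T$. In~\eqref{Layer}, take $\bar w=\chi\,e^{-\omega\max\{x_1,0\}}$, where $\chi$ is smooth and supported near the point. The integral over $R$ tends to $\alpha\int_{\Gamma_k}g\chi$. In $Q_k$, the $L^2$ norm of $(-\Delta+\omega^2-z)\bar w$ is $O(T^{1/4})$. After integration by parts, the integral over $Q_k$ is therefore $\omega\int_{\Gamma_k}u\chi+o(1)$. Hence
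\begin{align*}
(\omega/\tau^{1/2})\,f=(1-\alpha)g\quad\mbox{on }\Gamma_k~.
\end{align*}
Here $\omega/\tau^{1/2}$ equals $\sqrt{v_k-v}$ if $v_k>v$, and $-\ii\sqrt{v-v_k}$ if $v_k<v$. With $\Sigma=\Sigma_++\ii\Sigma_-$, we obtain $\ii y\alpha=(1-\alpha)\Sigma$. This determines $\alpha$, so $(u,\varphi)\to\Sigma/(\ii y+\Sigma)$ without passing to a subsequence.

For real $t$, let $\sigma_t$ be the probability measure with mass $|(\varphi,\psi_i)|^2$ at $\sqrt t\,(z_i-\mu)$. By~\eqref{ub},
\begin{align*}
\int\frac{d\sigma_t(x)}{x-\ii y}=\frac{(u(t),\varphi)-1}{\ii y}~.
\end{align*}
Integrate over $[T,2T]$ against $dt/t$, and move the contour to the semicircle on that interval. Since $(\sin\theta)^{-1/2}$ is integrable there, dominated convergence gives
\begin{align*}
\frac1{\log2}\int_T^{2T}\int\frac{d\sigma_t(x)}{x-\ii y}\,\frac{dt}t\to\frac{-1}{\ii y+\Sigma}\quad\mbox{for all large }y~.
\end{align*}
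The limit is the Stieltjes transform of~\eqref{CauchyLaw}. So the logarithmic averages of $\sigma_t$ over $[T,2T]$, and hence those over $[1,S]$, converge weakly to~\eqref{CauchyLaw}. By Theorem~\ref{Main}(a), the mass of $\sigma_t$ at $\sqrt t\,(\lambda(t)-tv-\mu)$ tends to $1$ along $\cT$, and the claim follows.
\end{proof}

\begin{example}[Random Checkerboards]
Let $\Omega$ be a fixed rectangle made of unit squares, and let $V$ take independent values from $[0,1]$, uniformly distributed, on the squares (cf.~\cite{ADFJM2}). Almost surely the values are distinct, so the planar results of this section apply to \textit{every} square, including the local maxima of $V$. For the lowest mode of a square, $\mu=2\pi^2$. Each neighbor contributes $2\pi^2|v_k-v|^{-1/2}$, to $\Sigma_+$ if it is higher and to $\Sigma_-$ if it is lower.
\end{example}

\section{A Counterexample in Higher Dimensions}\label{HighDim}
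The restriction $d\leq2$ in Theorem~\ref{Main} cannot be removed. We attach to the plateau a slowly narrowing waveguide, coiled into a bounded region in the spirit of Simon's ``jelly roll''~\cite{Simon92}. For $d\geq3$ there is room to make it so long that it holds nearly all of the mass.

\begin{theorem}\label{Counter}
Let $d\geq3$. There are a bounded connected open set $\Omega\subset\RR^d$, a uniformly elliptic Lipschitz $A$, and a Lipschitz $V$ with $0\leq V\leq1$, with the following properties. The plateau $\{V=1\}$ has non-empty interior. Yet if $t_n\to\infty$, and $(\lambda_n,\psi_n)$ are normalized eigenpairs of $\cL(t_n)$ with $\lambda_n-t_n$ bounded, then $\psi_n\rightharpoonup0$. For $d\geq4$, one may instead take $V$ to be a characteristic function.
\end{theorem}
\begin{proof}
\textit{The domain.} Let $\TT=\RR/\mathbb Z$, and embed $\TT^{d-1}$ in $\RR^d$ as a smooth hypersurface. Reparametrize the normal coordinate of a tubular neighborhood by volume, and dilate. This gives a smooth volume-preserving embedding of $Y=\TT^{d-1}\times[-1,2]$ in $\RR^d$, so it suffices to work in $Y$. Fix $\alpha$ with
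\begin{align*}
\frac1{d-1}<\alpha<\min\Big\{\frac1{d-2},\frac35\Big\}~.
\end{align*}
Put $p_k(x)=x^{1-k\alpha}$ for $0\leq k\leq d-1$, $\mathbf p=(p_1,\ldots,p_{d-1})$ and $r(x)=r_0x^{-\alpha}$. With $B$ the unit ball of $\RR^{d-1}$, let $\Omega$ be the image of
\begin{align*}
\Phi:(1,\infty)\times B\to Y\quad,\quad\Phi(x,\eta)=(x,\,\mathbf p(x)+r(x)\eta)~,
\end{align*}
where all coordinates but the last are read modulo $1$. We claim that, for small $r_0$,
\begin{align}\label{Separation}
\dist(\Phi(x,\eta),\Phi(x',\eta'))\geq c\,x^{-\alpha}\quad\mbox{whenever }x'\geq x+1/2~.
\end{align}
Let $k$ be the first index in $\{1,\ldots,d-2\}$ with $|p_k(x')-p_k(x)|\leq1/2$, or $k=d-1$ if there is none. Then $|p_{k-1}(x')-p_{k-1}(x)|\geq1/2$, so $x'-x\geq cx^{(k-1)\alpha}$. Now $(k-1)\alpha<1$, and $p_k$ is monotone with $|p_k'|\geq cx^{-k\alpha}$ on $[x,2x]$. Hence $|p_k(x')-p_k(x)|\geq cx^{-\alpha}$. By the choice of $k$, this is also the distance in the $k$th coordinate of $Y$, and~\eqref{Separation} follows. So $\Phi$ is a diffeomorphism onto $\Omega$, with volume element $r^{d-1}dx\,d\eta$.

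\textit{The coefficients.} Define $A$ by
\begin{align*}
A\nabla u\cdot\nabla\bar u=|\partial_xu|^2+r^{-2}|\nabla_\eta u|^2~.
\end{align*}
In the coordinates $(y_0,y)$ of $Y$, this is $|\partial_{y_0}u+\mathbf b\cdot\nabla_yu|^2+|\nabla_yu|^2$, where $\mathbf b=\mathbf p'+r'\eta=O(x^{-\alpha})$. So $A$ is uniformly elliptic. Set $V=1$ for $x\leq2$, and $V=1-(1-2/x)^\beta$ for $x>2$. Here $\beta=1$, and when $d\geq4$ we also allow $\beta=0$.

The field $\mathbf b$ is Lipschitz, and so is $V$ when $\beta=1$. For $|x-x'|\leq1/2$, this follows from the boundedness of $\mathbf p',\mathbf p'',r',r'',r'/r$ and $V'$. For other pairs it follows from~\eqref{Separation}, since $\mathbf b$ and $V$ are $O(x^{-\alpha})$.

\textit{The eigenvectors.} Let $\psi$ be a normalized eigenvector with $z=\lambda-t$ in a fixed bounded set. Fix a real normalized Dirichlet eigenfunction $e$ of $B$, with eigenvalue $\kappa$; constants may now depend on both choices. The component $f(x)=r^{(d-1)/2}\int_B\psi(x,\eta)e(\eta)\,d\eta$ has $\|f\|_{L^2(1,\infty)}\leq1$. It solves
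\begin{align*}
f''+qf=0\quad,\quad q=t(1-V)+z-\kappa r_0^{-2}x^{2\alpha}-c_2x^{-2}~,
\end{align*}
where $c_2$ depends only on $d$ and $\alpha$. By Proposition~\ref{OnlyPlateaus}, any weak limit of such $\psi$ vanishes for $x>2$. It therefore suffices to show that $\|f\|_{L^2(1,2)}\to0$ as $t\to\infty$.

Put $h=t^{-1/(2+\beta)}$ and $x_t=c_3t^{1/(2\alpha)}$, with $c_3$ small. On $[2+h,x_t]$ we have
\begin{align*}
q\asymp t(1-2/x)^\beta\geq ch^{-2}\quad,\quad|q'|\leq\frac{Cq}{x-2}\quad,\quad|q''|\leq\frac{Cq}{(x-2)^2}~.
\end{align*}
The Liouville substitution $d\xi=\sqrt q\,dx$, $F=q^{1/4}f$ gives
\begin{align*}
F_{\xi\xi}+(1+\phi)F=0\quad,\quad\phi=q^{-3/4}(q^{-1/4})''\quad,\quad|\phi|\leq\frac{C}{q\,(x-2)^2}~.
\end{align*}
Thus $\int|\phi|\,d\xi\leq Ch\int_{2+h}^\infty(x-2)^{-2}dx\leq C$. By Gronwall's inequality, the values of $I=|F|^2+|F_\xi|^2$ on $[2+h,x_t]$ are all comparable.

At $x=2+h$ we have $I\asymp h(h^{-2}|f|^2+|f'|^2)$. Since $|q|\leq Ch^{-2}$ on $[2,2+h]$, the last expression is comparable to its value at $x=2$. Since $q$ is bounded on $(1,2)$, we conclude that $I\geq ch\|f\|^2_{L^2(1,2)}$ throughout $[2+h,x_t]$.

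On $[3,x_t]$ we have $\phi=O(1/t)$, so the mean of $|F|^2$ over any $\xi$-interval of length $2\pi$ is comparable to $I$. The $\xi$-length of $[3,x_t]$ is comparable to $\sqrt t\,x_t$. Therefore
\begin{align*}
1\geq\int_3^{x_t}|f|^2\,dx=\int\frac{|F|^2}{q}\,d\xi\geq c\,t^{-1/2}x_t\,h\,\|f\|^2_{L^2(1,2)}~.
\end{align*}
The power of $t$ on the right is $\frac1{2\alpha}-\frac12-\frac1{2+\beta}$. It is positive for $\beta=1$ because $\alpha<3/5$. It is positive for $\beta=0$ and $d\geq4$ because then $\alpha<1/2$.
\end{proof}

\section{Concluding Remarks}\label{Conclusions}
The barrier-top eigenvectors found in~\cite{OR} are an instance of a general mechanism. In dimensions one and two, the large coupling limit of Proposition~\ref{Classical} has a counterpart at every height of the potential, once a set of contrasts of logarithmic density zero is discarded. The location, energy and shape of these eigenvectors are determined, in the limit, by the plateau alone.

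Several questions are left open. We do not know whether logarithmic density can be replaced by ordinary density in Theorem~\ref{Main}; the proof would give this if $\rho(T)$ were bounded. We have not shown that the rate $t^{-1/4}$ or the count $\sqrt t$ in Corollary~\ref{Counts} is optimal. Finally, Theorem~\ref{Counter} uses a non-Lipschitz domain. For step potentials on Lipschitz cells in three dimensions, Corollary~\ref{Counts}(c) keeps a fixed fraction of the mass on the plateau, and we have not determined when that fraction tends to one.

\end{document}
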